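# Mesa-Optimization in Autoregressively Trained Transformers from Random Initialization: Emergence and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The mesa-optimization hypothesis holds that next-token pretraining teaches a transformer to run an optimization algorithm on its prompt. Zheng et al. (2024) established it for a one-layer linear transformer trained on sequences $x_{t+1}=Wx_t$, starting from a two-parameter family of weights that already implement a gradient step. They left random initialization and general data open. We address both in the same model, with all $6d^2$ relevant weights free. First, for every nondegenerate law of the initial token and *every* initialization, gradient flow converges, and its limit implements one preconditioned gradient step for in-context least squares. Second, under moment conditions that cover independent symmetric coordinates, the limit is a *global minimizer* for almost every initialization in an explicit region. This region contains a ball of radius of order $T^{1/4}$, where $T$ is the sequence length, and spurious local minima make this order sharp. The limit need not be vanilla gradient descent, even for i.i.d. coordinates: the probability that it is tends to $2^{1-d}$ as the Gaussian initialization becomes small. Finally, for arbitrary nondegenerate data and almost every initialization in a fixed ball, the limit is diagonal up to $O(\log T/T)$ and its total excess loss is $O(\log^2T/T)$.

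## 1 Introduction

Transformers pretrained on next-token prediction can learn from their prompts, an ability called in-context learning (ICL). One proposed explanation is *mesa-optimization* [2, 4]: pretraining produces a forward pass that optimizes an objective defined by the prompt.

The basic test case is a linear causal attention layer trained on the autoregressive (AR) process $x_{t+1}=Wx_t$. Von Oswald et al. [2] constructed weights with which this layer takes one gradient step on an ordinary least squares (OLS) problem. Sander et al. [3] showed that such a step is optimal when $x_1=\mathbf 1_d$ and all weight blocks are multiples of the identity. Zheng et al. [1, Theorem 4.1] then proved that gradient flow converges to the construction of [2], under a moment condition on $x_1$.

Their theorem initializes two weight blocks at $a_0I$ and $b_0I$ and all others at zero. Such a transformer already takes a gradient step, so training only tunes the step size. The theorem does not say whether the limit is even a local minimum over all weights. Zheng et al. leave Gaussian initialization to future work, and conjecture that general data lead to preconditioned gradient descent. This raises two questions.

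1. *Does a mesa-optimizer emerge when the initial weights do not already have its form?*
2. *Is the limit optimal among all weights, and which algorithm does it run?*

Our first contribution, in Section 4.1, answers the first question for every initialization and every nondegenerate law of $x_1$. The flow converges, and its limit takes one preconditioned gradient step. This proves the conjecture, with preconditioning understood in the two-sided sense of [1, Appendix B.5].

Our second contribution, in Section 4.2, is global convergence. When the odd correlations of $x_1$ vanish, almost every initialization in an explicit region leads to a global minimizer. This holds for all $T\ge5$ if the coordinates are independent or exchangeable, and for large $T$ otherwise. For i.i.d. coordinates the limit has the step size found in [1], but the gradient is conjugated by a random sign matrix. For unequal variances, weak coordinates can be dropped entirely. We also construct spurious local minima, which show that the size of our region has the optimal order in $T$.

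In Section 4.3 we remove the symmetry condition. For long sequences, the limit is nearly diagonal and nearly optimal. This covers $x_1=\mathbf 1_d$, correlated Gaussians and skewed laws.

## 2 Additional related work

### 2.1 Training of attention for ICL

For few-shot linear regression, one possibly preconditioned gradient step is optimal for a linear attention layer [5, 6]. Zhang, Frei and Bartlett [7] prove that gradient flow finds it from a balanced initialization with prescribed zero blocks. Later work compares attention parameterizations [8], treats gated attention with the same kind of initialization [9], and trains softmax attention with preconditioning [10]. For sequential data, Cole et al. [11] prove approximation and depth-separation bounds, and Ding et al. [12] study minimizers for Markov chains. We know of no convergence theorem for the model of [1] from unstructured initial weights.

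### 2.2 Sources of our techniques

Differentiating a loss along a rescaling of the weights is the standard route to conservation laws [13, 14]. We use rescalings that are not symmetries, but along which the loss is monotone. Comparing coefficients of polynomials in the eigenvalues of $W$ follows [3]. Optimizing out scale factors to obtain a thresholding rule is familiar from the analysis of dropout [15]. The general facts about gradient flows come from [16–18].

## 3 Problem setup

**Elementary notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, $v^*$ is the conjugate transpose, and $s_+=\max(s,0)$. We write $P_{:p}$ for a column and $Q_{p:}$ for a row. "Almost every" refers to Lebesgue measure.

### 3.1 Data distribution

As in [1], $W=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ has independent entries uniform on the unit circle. The initial token $x_1=\xi\in\mathbb R^d$ is independent of $W$. We set $x_{t+1}=Wx_t$ for $t\ge1$ and $x_0=0$. Define

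$$N=T-2,\qquad h=\frac1N\sum_{n=1}^N\frac1n,$$

$$m_j=\mathbb E\xi_j^4,\qquad \mu_{pqr}=\mathbb E[\xi_p^2\xi_q^2\xi_r^2],\qquad M_{pr}=\mathbb E[\xi_p^2\xi_r^4].$$

The following is assumed throughout.

**Assumption 3.1 (Nondegeneracy).** $T\ge5$, $\mathbb E\|\xi\|^6<\infty$, and $\mu_{pqr}>0$ for all $p,q,r$.

The last condition holds whenever all coordinates of $\xi$ are simultaneously nonzero with positive probability.

### 3.2 Model details

Let $e_i=(x_i^\top,x_{i-1}^\top)^\top$. The prediction of the linear causal attention layer [1, Eq. (1)] is

$$\hat y_t(B,A)=\frac1{t-1}\sum_{i=1}^tBe_ie_i^*Ae_t,\qquad B=\begin{pmatrix}B^0&B^1\end{pmatrix},\quad A=\begin{pmatrix}A^{00}&A^{01}\\A^{10}&A^{11}\end{pmatrix},$$

with real $d\times d$ blocks. Here $B$ and $A$ are the parts of $W^{PV}$ and $W^{KQ}$ that affect the prediction. We write $P=B^0$ and $Q=A^{10}$. These are the blocks $W^{PV}_{12}$ and $W^{KQ}_{32}$ of [1].

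The negative gradient at $U=0$ of the OLS objective $\frac1{2(t-1)}\sum_{i=1}^{t-1}\|x_{i+1}-Ux_i\|^2$ is

$$C_t=\frac1{t-1}\sum_{i=1}^{t-1}x_{i+1}x_i^*.$$

One *vanilla* gradient step therefore predicts $\eta C_tx_t$. One *preconditioned* step predicts $PC_tQx_t$. As in [1], the factors $P,Q$ need not be positive definite.

### 3.3 Training procedure

**Loss and algorithm.** The weights $\theta=(B,A)\in\mathbb R^{6d^2}$ follow the gradient flow

$$\frac{d\theta}{d\tau}=-\nabla L(\theta),\qquad L(\theta)=\frac12\sum_{t=2}^{T-1}\mathbb E\|\hat y_t-x_{t+1}\|^2.$$

**Initialization.** We measure the blocks other than $P,Q$ by

$$V(\theta)=\|B^1\|^2+\|A^{00}\|^2+\|A^{11}\|^2+2\|A^{01}\|^2.$$

Let $\Lambda=\max_j\|\mathbb E[\xi_j^4\xi\xi^\top]\|_{\rm op}$ and $\eta_0=\max_jm_j/\Lambda$. We call $\theta_0=(B_0,A_0)$ *admissible* if

$$V(\theta_0)\,\|\theta_0\|^2\le N\eta_0^2/7.\tag{1}$$

The admissible set contains a neighborhood of every initialization in [1]. It also contains the ball $\|\theta_0\|^2\le\eta_0\sqrt{N/14}$. If the entries of $\theta_0$ are i.i.d. $\mathcal N(0,\sigma^2)$, Markov's inequality for $\exp(\|\theta_0\|^2/4\sigma^2)$ shows that (1) holds with probability at least

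$$1-8^{d^2}\exp\!\big(-\eta_0\sqrt N/(15\sigma^2)\big).\tag{2}$$

## 4 Main results

### 4.1 A mesa-optimizer emerges from every initialization

**Theorem 4.1 (Emergence, proof in Section 5).** *For every $\theta_0$, the flow converges to a critical point $\tilde\theta$, at which*

$$\hat y_t=\tilde PC_t\tilde Q\,x_t\quad\text{almost surely, for all }t\ge2.$$

*Along the trajectory,*

$$\int_0^\infty\sum_{t=2}^{T-1}\mathbb E\|\hat y_t-PC_tQx_t\|^2\,d\tau\le\frac{V(\theta_0)}2.$$

*For almost every admissible $\theta_0$, the limiting predictor is nonzero and $L(\tilde\theta)<L(0)$.*

In particular, the total training time during which the integrand exceeds $\varepsilon$ is at most $V(\theta_0)/(2\varepsilon)$, whatever the data distribution.

### 4.2 Global convergence from random initialization

**Assumption 4.1 (No odd correlations).** For all $p,r$ and all $q\ne q'$,

$$\mathbb E[\xi_q^3\xi_{q'}]=\mathbb E[\xi_p^2\xi_r^2\xi_q\xi_{q'}]=0.$$

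This holds for laws invariant under coordinate sign changes. It also holds for independent coordinates with $\mathbb E\xi_j=\mathbb E\xi_j^3=0$. Different coordinates may have different moments.

**Theorem 4.2 (Global convergence, proof in Section 5).** *Suppose that Assumption 4.1 and one of the following conditions hold.*

- *(a) There are $c_j,c_j'>0$ with $M_{pr}=c_pc'_r$ for $p\ne r$ and $c_jc_j'\le M_{jj}$.*
- *(b) $4h\Gamma<1$, where $\Gamma=\mathbb E\|\xi\|^2\max_{j,p,r}\dfrac{M_{pj}M_{jr}}{M_{pr}m_j^2}$.*

*Then, for almost every admissible $\theta_0$, the limit $\tilde\theta$ minimizes $L$ over $\mathbb R^{6d^2}$, and*

$$V(\tilde\theta)=0,\qquad\tilde P=\operatorname{diag}(b),\qquad\tilde Q=\operatorname{diag}(a),\qquad u_j:=a_jb_j\ge0.$$

*The products $|b_pa_r|$ do not depend on $\theta_0$. In case (a), with $w_j=\sqrt{c_jc'_j}$, the pair $(u,\zeta)$ is the unique solution of*

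$$u_j=\frac{(m_j-\zeta w_j)_+}{M_{jj}-hw_j^2},\qquad\zeta=h\sum_jw_ju_j.\tag{3}$$

*For Gaussian initialization, these conclusions hold with probability at least (2).*

Condition (a) holds for independent coordinates, with $c_j=\mathbb E\xi_j^2$ and $c_j'=m_j$. It holds for exchangeable coordinates, with $c_j=c_j'=\sqrt{M_{12}}$. In both cases the required inequality follows from Hölder's. Condition (b) holds for every law once $T$ is large.

For example, if $\xi\sim\mathcal N(0,\operatorname{diag}(\sigma_j^2))$, then (3) becomes

$$u_j=\frac{(\sigma_j-\sigma_*)_+}{(5-h)\sigma_j^3},\qquad\sigma_*=\frac h{5-h}\sum_j(\sigma_j-\sigma_*)_+.$$

The trained transformer thus ignores every coordinate with $\sigma_j\le\sigma_*$. In few-shot regression, by contrast, the learned preconditioner has full rank [7].

We next specialize to equal moments, the setting of [1].

**Corollary 4.1 (Equal moments, proof in Section 5).** *In Theorem 4.2, suppose also that for all $j$,*

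$$m_j=\kappa_1,\qquad M_{jj}=\kappa_2,\qquad\sum_{r\ne j}M_{jr}=\sum_{r\ne j}M_{rj}=\kappa_3.$$

*Then $\tilde P=\tilde bS$ and $\tilde Q=\tilde aS$, where $S$ is a diagonal sign matrix and $\tilde a,\tilde b>0$ are determined by*

$$\tilde a\tilde b=\eta:=\frac{\kappa_1}{\kappa_2+h\kappa_3},\qquad\tilde b^2-\tilde a^2=\frac{\|B_0\|^2-\|A_0\|^2}d.$$

The number $\eta$ is the one in [1, Theorem 4.1]. The prediction, however, is $\eta SC_tSx_t$. The initialization of [1] forces $S=\pm I$, and random initialization does not.

**Proposition 4.1 (The vanilla step is exceptional, proof in Appendix A.6).** *Let $d\ge2$, and let $\xi$ have i.i.d. coordinates with $\mathbb E\xi_j=\mathbb E\xi_j^3=0$. Let $\theta_0\sim\mathcal N(0,\sigma^2I)$. As $\sigma\to0$, the law of $S$ tends to the uniform law on sign matrices. The probability that the limit implements a vanilla gradient step tends to $2^{1-d}$.*

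Some restriction on the initialization is necessary, and (1) is sharp up to a factor independent of $T$.

**Proposition 4.2 (Spurious local minima, proof in Appendix A.7).** *Under Assumption 4.1, $L$ has local minimizers whose prediction is identically zero. A nonempty open set of initializations with $V(\theta_0)\|\theta_0\|^2\le CN$ converges to the zero predictor. Here $C$ depends only on the law of $\xi$.*

**Remark 4.1 (Comparison of hypotheses, details in Appendix A.9).** Assumption 4.1 includes $\mathbb E[\xi_j^3\xi_l^3]=0$ for $j\ne l$. The proof in [1] also uses this identity. It fails for centered i.i.d. coordinates with nonzero third moment, and the limit stated in [1] is then not a critical point. Conditions (a) and (b) cannot both be dropped from Corollary 4.1: for some sign-symmetric laws with equal moments, the limit of [1] is a strict saddle.

### 4.3 Beyond Assumption 4.1

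**Theorem 4.3 (Arbitrary data, proof in Appendix A.8).** *For each $r_0>0$ there are $C,T_0$, depending only on $r_0$ and the law of $\xi$, with the following property. For $T\ge T_0$ and almost every $\theta_0$ with $\|\theta_0\|\le r_0$, the limit satisfies $V(\tilde\theta)=0$ and*

$$\max_{j\ne r}\big(|\tilde P_{jr}|+|\tilde Q_{jr}|\big)+\max_j\left|\tilde P_{jj}\tilde Q_{jj}-\frac{\mathbb E\xi_j^4}{\mathbb E\xi_j^6}\right|\le\frac{C\log T}T,$$

$$L(\tilde\theta)-\min L\le\frac{C\log^2T}T.$$

The last bound is for the loss summed over all $T-2$ positions. For $\xi=\mathbf 1_d$, the theorem gives the pattern seen in the simulations of [1]: two blocks with strong diagonals, and zeros elsewhere. For $\xi\sim\mathcal N(0,\Sigma)$, the preconditioner is asymptotically diagonal even when $\Sigma$ is not.

## 5 Proof skeleton

We use three published facts.

- **(F1)** A bounded gradient flow trajectory of a real-analytic function converges to a critical point [16].
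- **(F2)** If a $C^1$ map has an everywhere invertible Jacobian, then almost no orbit converges to a fixed point whose Jacobian has an eigenvalue of modulus greater than one [17, Theorem 2]. Applied to the time-one map of our flow, this shows that almost no trajectory converges to a *strict saddle*, meaning a critical point with a negative Hessian eigenvalue.
- **(F3)** A local minimizer of a real-analytic function is Lyapunov stable under its gradient flow [18].

The first step is a grading of the weights. Give $B^\alpha$ degree $\alpha$ and $A^{\beta\gamma}$ degree $1-\beta+\gamma$. Then $P,Q$ are the blocks of degree zero, and $V$ is the squared norm weighted by degree. Let $\hat y_t^{(k)}$ collect the terms of $\hat y_t$ whose two blocks have total degree $k$, so that $\hat y^{(0)}_t=PC_tQx_t$. With sums over $2\le t\le T-1$, put

$$R_k=\frac12\sum_t\mathbb E\|\hat y_t^{(k)}\|^2,\qquad G(P,Q)=\frac1N\sum_t\mathbb E\|PC_tQx_t\|^2,$$

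$$\ell(P,Q)=\frac12G(P,Q)-\frac1N\sum_t\operatorname{Re}\mathbb E[x_{t+1}^*PC_tQx_t].$$

**Lemma 5.1 (A monotone weighted norm, proof in Appendix A.1).** *We have $L=L(0)+N\ell+R_1+R_2+R_3$. Along the flow, $\|B\|^2-\|A\|^2$ is constant and*

$$\frac{dV}{d\tau}=-4(R_1+2R_2+3R_3).$$

*At a critical point of $L$, we have $R_1=R_2=R_3=0$ and $(P,Q)$ is critical for $\ell$.*

Next we pass from predictions to weights. Call $A$ *null* if $A=\operatorname{diag}(D,-D)$ with $D$ diagonal. Since $W^*DW=D$, a null $A$ has $e_i^*Ae_t=0$ for $i\ge2$. Hence

$$\hat y_t\big(B,\operatorname{diag}(D,-D)\big)=\frac1{t-1}P\xi\xi^\top Dx_t.\tag{4}$$

**Lemma 5.2 (Structure of the weights, proof in Appendix A.2).**

1. *$G(P,Q)\ge c\|P\|^2\|Q\|^2$ for some $c>0$ depending on $T$ and the law of $\xi$.*
2. *If $R_1=R_2=R_3=0$ and $B\ne0$, then $A=\begin{pmatrix}D&0\\Q&-D\end{pmatrix}$ with $D$ diagonal and $P\xi\xi^\top D=0$ almost surely. Moreover, $B^1=0$ or $Q=0$.*

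Admissibility enters only through the next lemma.

**Lemma 5.3 (Escape from the zero predictor, proof in Appendix A.3).** *If an admissible initialization leads to a limit with $P=0$ or $Q=0$, then that limit is a strict saddle.*

A second monotone rescaling removes the off-diagonal entries.

**Lemma 5.4 (Critical points are diagonal, proof in Appendix A.4).** *Under Assumption 4.1, if $(P,Q)$ is critical for $\ell$ and $P,Q\ne0$, then both matrices are diagonal. Moreover, for every law of $\xi$,*

$$\ell(\operatorname{diag}b,\operatorname{diag}a)=f(a,b):=\frac12\sum_{p,r}K_{pr}b_p^2a_r^2-\sum_jm_ja_jb_j,$$

*where $K_{jj}=M_{jj}$ and $K_{pr}=hM_{pr}$ for $p\ne r$.*

Call a critical point of $f$ with $a,b\ne0$ a *candidate* if the $2\times2$ Hessian in $(a_j,b_j)$ is positive semidefinite whenever $a_j=b_j=0$.

**Lemma 5.5 (Uniqueness up to signs and scale, proof in Appendix A.5).** *Under (a) or (b), all candidates have $a_jb_j\ge0$ and the same products $|b_pa_r|$. Under (a), they satisfy (3).*

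**Proof of Theorem 4.1.** Since $V$ is nonincreasing, all blocks except $P,Q$ stay bounded. The conservation law then bounds $\big|\|P\|^2-\|Q\|^2\big|$. Also $\ell\ge\frac12G-\sqrt{G\,\mathbb E\|\xi\|^2}$ and $L$ is nonincreasing, so $G$ stays bounded. By Lemma 5.2(1), so does $\|P\|\|Q\|$. The trajectory is therefore bounded, exists for all time, and converges by (F1).

Lemmas 5.1 and 5.2(2), with (4), give the form of the limiting prediction. The integrand in the theorem equals $2(R_1+R_2+R_3)\le-\frac12\,dV/d\tau$, which gives the integral bound.

By Lemma 5.3 and (F2), almost every admissible initialization has $\tilde P,\tilde Q\ne0$. Criticality under scaling of $P$ then gives $\ell=-G/2<0$. ∎

**Proof of Theorem 4.2.** For almost every admissible $\theta_0$, the limit has $\tilde P,\tilde Q\ne0$ and a positive semidefinite Hessian. By Lemma 5.4, both matrices are diagonal. The identity $\tilde P\xi\xi^\top D=0$ and Assumption 3.1 force $D=0$, so $V(\tilde\theta)=0$. On diagonal weights with $V=0$ we have $L=L(0)+Nf$. Hence the limit is a candidate.

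By Lemma 5.1, $\inf L=L(0)+N\inf\ell$. We may rescale to $\|P\|=\|Q\|$ without changing $\ell$, so Lemma 5.2(1) shows that the infimum is attained. It is negative because $f$ takes negative values near zero. A minimizer of $\ell$ is therefore diagonal and is a candidate. By Lemma 5.5, it has the same value of $f$ as the limit. ∎

**Proof of Corollary 4.1.** The point with $a_j=b_j=\sqrt\eta$ for all $j$ is critical for $f$ and has no zero coordinate, so it is a candidate. Thus $|b_pa_r|=\eta$ and $a_jb_j>0$ at the limit. This gives the stated form, and the conservation law gives $\tilde b^2-\tilde a^2$. ∎

## 6 Conclusion and discussion

In this model, a mesa-optimizer emerges without being built into the initialization. The reason is that the competing weight blocks have a norm that can only decrease. For symmetric data satisfying (a) or (b), training from generic admissible weights reaches a global minimum. The resulting algorithm may flip the signs of cross-coordinate terms or discard weak coordinates.

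**Limitations.** We treat one linear layer, diagonal unitary $W$ and population gradient flow, and we report no simulations. We give no rate of convergence for the weights. Outside the hypotheses of Theorem 4.2, we prove near-optimality for long sequences, but not exact optimality.

## Appendix A: Proofs

Distinct Laurent monomials in $\lambda$ are orthonormal. In particular, a Laurent polynomial that vanishes almost surely has zero coefficients. We write $n=t-1$ throughout.

### A.1 Proof of Lemma 5.1

For $|\omega|=1$, replacing $W$ by $\omega W$ preserves its law and multiplies $x_i$ by $\omega^{i-1}$. The term $B^\alpha x_{i-\alpha}x_{i-\beta}^*A^{\beta\gamma}x_{t-\gamma}$ is multiplied by $\omega^{t-k}$, where $k=\alpha+1-\beta+\gamma$. The target is multiplied by $\omega^t$. Averaging over $\omega$ shows that

$$\hat y_t^{(0)}-x_{t+1},\quad\hat y^{(1)}_t,\quad\hat y^{(2)}_t,\quad\hat y^{(3)}_t$$

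are mutually orthogonal. This gives the decomposition.

Now multiply each weight $\theta_i$ by $e^{s\deg\theta_i}$. This fixes $\ell$ and multiplies $R_k$ by $e^{2ks}$. Differentiating at $s=0$ gives

$$\sum_i(\deg\theta_i)\,\theta_i\,\partial_iL=2(R_1+2R_2+3R_3).$$

The formula for $dV/d\tau$ follows, as does $R_1=R_2=R_3=0$ at critical points. Each $R_k$ is nonnegative, so its gradient vanishes there too, and hence $\nabla\ell=0$. The conservation law follows in the same way from the symmetry $(B,A)\mapsto(e^sB,e^{-s}A)$. ∎

### A.2 Proof of Lemma 5.2

**Claim.** *Suppose $B\ne0$ is supported on its block of degree $\alpha$, and $A$ is supported on its blocks of degree $k$. If $\hat y_3=\hat y_4=0$ almost surely, then $A$ is null.*

**Step one: reduce to $\xi=\mathbf 1$.** Fix a row $b$ of $B^\alpha$ and an index $p$ with $b_p\ne0$. Given $q,r$, Assumption 3.1 provides a value of $\xi$ with $\xi_p\xi_q\xi_r\ne0$ for which the identities hold for all $\lambda$. Restrict to the support of $\xi$, and absorb $\operatorname{diag}(\xi)$ into $b$ and into both sides of each block of $A$. Being null is a condition on each pair $(q,r)$ separately, so it suffices to treat $\xi=\mathbf 1$. We then have, for $t=3,4$,

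$$F_t:=\sum_{\beta,\gamma}\ \sum_{i=1+\max(\alpha,\beta)}^t\ \sum_{p,q,r}b_pA^{\beta\gamma}_{qr}\,\lambda_p^{i-1-\alpha}\lambda_q^{\beta+1-i}\lambda_r^{t-1-\gamma}=0.$$

Let $s_q=\sum_{\beta,\gamma}A^{\beta\gamma}_{qq}$. Since $A$ has a single degree, it is null exactly when its blocks are diagonal and $s=0$.

**Step two: off-diagonal entries.** Fix $q$ such that $b_p\ne0$ for some $p\ne q$. An exponent of $\lambda_q$ below $-1$ requires $q$ to be the middle index, with $p,r\ne q$. The coefficient of $\lambda_q^{-3}$ in $F_4$ is therefore

$$\Big(\sum_{p\ne q}b_p\lambda_p^{3-\alpha}\Big)\Big(\sum_{r\ne q}\sum_\gamma A^{0\gamma}_{qr}\lambda_r^{3-\gamma}\Big).$$

Laurent polynomials have no zero divisors, so $A^{0\gamma}_{qr}=0$ for $r\ne q$. The coefficient of $\lambda_q^{-2}$ is now the same expression with $A^{1\gamma}$. Hence $A^{1\gamma}_{qr}=0$ for $r\ne q$ as well.

**Step three: $b$ has at least two nonzero entries.** By step two, all blocks are diagonal. Write $\langle v\rangle_i=\sum_qv_q\lambda_q^i$ and $s_q'=\sum_\gamma A^{0\gamma}_{qq}$. Then

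$$F_t=\sum_{i=2}^t\langle b\rangle_{i-1-\alpha}\langle s\rangle_{t-i+1-k}+\mathbb 1_{\alpha=0}\langle b\rangle_0\langle s'\rangle_{t-k}.$$

If $k=2$, the coefficient of $\lambda_q^{-1}$ in $F_4$ is $s_q\sum_{p\ne q}b_p\lambda_p^{3-\alpha}$, so $s=0$.

If $k\le1$, put $\nu=t-\alpha-k\ge1$ and choose $p$ with $b_p\ne0$. The coefficient of the monomial $\lambda_p^\nu$ is $(\nu-1)b_ps_p$ plus a number independent of $t$. Comparing $t=3$ and $t=4$ gives $s_p=0$. For $t=4$ and $q\ne p$, the coefficient of $\lambda_p\lambda_q^{\nu-1}$ is $b_ps_q+b_qs_p$. Thus $s=0$.

**Step four: $b_p$ is the only nonzero entry.** Step two applies to every $q\ne p$. Choose $i\in\{3,4\}$ with $5-i-k\ne0$. The coefficient of $\lambda_p^{i-1-\alpha}\lambda_q^{5-i-k}$ in $F_4$ is $b_ps_q$. Indeed, terms from row $p$ that involve $\lambda_q$ have $\lambda_p$-exponent at most $1-\alpha$. So $s_q=0$ for $q\ne p$, and what remains is

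$$\frac{F_t}{b_p}=\sum_{\beta,\gamma,r}\big(t-\max(\alpha,\beta)\big)A^{\beta\gamma}_{pr}\lambda_p^{\beta-\alpha}\lambda_r^{t-1-\gamma}+\mathbb 1_{\alpha=0}\sum_{q\ne p}A^{00}_{qq}\lambda_q^{t-1}.$$

For $r\ne p$, the coefficient of $\lambda_p^{\beta-\alpha}\lambda_r^{t-1-\gamma}$ is affine in $t$ with slope $A^{\beta\gamma}_{pr}$. The coefficient of $\lambda_p^{t-\alpha-k}$ is affine in $t$ with slope $s_p$. These coefficients vanish at $t=3,4$, so the slopes are zero. This proves the claim.

**Step five: conclude.** A null matrix of degree zero is zero. The claim thus gives $G(P,Q)>0$ whenever $P,Q\ne0$. Part 1 follows by compactness and homogeneity.

Part 2 is immediate if $A=0$ or $V=0$. Otherwise, take the highest nonzero graded parts of $B$ and $A$, of degrees $\alpha$ and $k$. Then $\alpha+k\ge1$, and these two parts alone produce $\hat y_t^{(\alpha+k)}=0$. By the claim, the highest part of $A$ is null, so $A$ has the stated form. By (4), the identity $\hat y^{(1)}_t=0$ reads

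$$P\xi\xi^\top Dx_t+B^1\sum_{i=1}^{t-1}x_ix_i^*Qx_t=0.\tag{5}$$

At $t=2$, this says that $(P\xi\xi^\top D+B^1\xi\xi^\top Q)W\xi=0$ for every diagonal unitary $W$. The same then holds with $W^2$ in place of $W$. Subtracting it from (5) at $t=3$ leaves

$$(B^1x_2)\sum_{q,r}Q_{qr}\xi_q\xi_r\lambda_q^{-1}\lambda_r^2=0.$$

The monomials $\lambda_q^{-1}\lambda_r^2$ are distinct. Hence $B^1_{jp}Q_{qr}\xi_p\xi_q\xi_r=0$ almost surely for all indices, so $B^1=0$ or $Q=0$. Equation (5) now gives $P\xi\,D_{rr}\xi_r^2=0$ for every $r$, that is, $P\xi\xi^\top D=0$. ∎

### A.3 Proof of Lemma 5.3

The prediction at the limit is zero. By Lemma 5.2(2), either $B=0$ or $A=\operatorname{diag}(D,-D)$. Choose $j$ maximizing $m_j$, and let $E_{jj}$ be the corresponding matrix unit. Perturb only $P$ and $Q$, in the direction $\delta P=sE_{jj}$, $\delta Q=s^{-1}E_{jj}$ with $s>0$. The second derivative of $L$ in this direction is

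$$H(s)=\sum_t\mathbb E\|\hat y_t(\delta B,A)+\hat y_t(B,\delta A)\|^2-2Nm_j.$$

If $B=0$, this is negative for small $s$.

Suppose that $A$ is null. By (4),

$$\mathbb E\|\hat y_t(\delta B,A)\|^2=\frac{s^2}{n^2}\sum_rD_{rr}^2M_{jr}\le\frac{s^2\Lambda\|D\|^2}{n^2}.$$

The vector $\hat y_t(B,\delta A)$ is an average over $2\le i\le t$ of vectors of norm $s^{-1}\xi_j^2\|Be_i\|$. The matrix $\mathbb E[\xi_j^4e_ie_i^*]$ is block diagonal, and each diagonal block is $\mathbb E[\xi_j^4\xi\xi^\top]$ or its diagonal part. Thus $\mathbb E\|\hat y_t(B,\delta A)\|^2\le s^{-2}\Lambda\|B\|^2$. The triangle inequality and $\sum n^{-2}\le\pi^2/6$ give

$$H(s)\le\Lambda\Big(\frac{s\pi\|D\|}{\sqrt6}+\frac{\sqrt N\|B\|}s\Big)^2-2Nm_j.$$

Therefore $\inf_sH(s)\le4\pi\Lambda\|D\|\|B\|\sqrt{N/6}-2Nm_j$.

By Lemma 5.1, $\|A\|^2=2\|D\|^2\le V(\theta_0)$, and

$$\|B\|^2\le V(\theta_0)+\|B_0\|^2-\|A_0\|^2\le2\|\theta_0\|^2.$$

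Admissibility now gives $\|D\|\|B\|\le\eta_0\sqrt{N/7}$. Hence $\inf_sH(s)\le(4\pi/\sqrt{42}-2)Nm_j<0$. ∎

### A.4 Proof of Lemma 5.4

**Step one: compute the loss.** We have

$$(PC_tQx_t)_j=\sum_{p,q,r}P_{jp}Q_{qr}\,\xi_p\xi_q\xi_r\,\phi_{pqr},\qquad\phi_{pqr}=\frac1n\sum_{i=1}^n\lambda_p^i\lambda_q^{1-i}\lambda_r^n.\tag{6}$$

In each monomial of $\phi_{pqr}$, the variables with positive exponent are exactly $\lambda_p$ and $\lambda_r$. Thus $\phi_{pqr}$ and $\phi_{p'q'r'}$ are orthogonal unless $\{p,r\}=\{p',r'\}$. Likewise, $\phi_{pqr}$ is orthogonal to $\lambda_j^{n+1}$ unless $p=r=j$. Also $\mathbb E|\phi_{pqr}|^2$ equals $1$ if $p=q$, and $1/n$ otherwise. These facts give the formula for $f$, for any law of $\xi$.

Under Assumption 4.1, the linear part of $\ell$ is $-\sum_jm_jP_{jj}Q_{jj}$, and only terms with $q=q'$ contribute to $G$. For $p\ne r$, counting equal monomials gives

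$$\mathbb E[\phi_{pqr}\overline{\phi_{rqp}}]=\begin{cases}1/n,&q\in\{p,r\},\\1/n^2,&\text{otherwise.}\end{cases}$$

Put $g=N^{-1}\sum_{n\le N}n^{-2}$. For fixed $j,q$, write $z_{pr}=P_{jp}Q_{qr}$. Then $G=\sum_{j,q}G_{jq}$, where

$$G_{jq}=\sum_{p,r}\chi_p\mu_{pqr}z_{pr}^2+2\sum_{p<r}\omega_{pr}\mu_{pqr}z_{pr}z_{rp}.\tag{7}$$

Here $\chi_q=1$ and $\chi_p=h$ for $p\ne q$. The weight $\omega_{pr}$ is $h$ if $q\in\{p,r\}$, and $g$ otherwise.

**Step two: rescale the off-diagonal entries.** Multiply all off-diagonal entries of $P$ and $Q$ by $e^s$. This fixes the linear part of $\ell$. It multiplies $z_{pr}$ by $e^{k_{pr}s}$, where $k_{pr}=\mathbb 1_{p\ne j}+\mathbb 1_{r\ne q}$. At $s=0$,

$$\tfrac12\partial_sG_{jq}=\sum_{p,r}k_{pr}\chi_p\mu_{pqr}z_{pr}^2+\sum_{p<r}(k_{pr}+k_{rp})\omega_{pr}\mu_{pqr}z_{pr}z_{rp}.\tag{8}$$

We match each cross term with two squares, using no square twice.

Suppose that $\{p,r\}\ne\{j,q\}$. Then $k_{pr},k_{rp}\in\{1,2\}$, so $(k_{pr}+k_{rp})^2\le\frac92k_{pr}k_{rp}$. The cross term and the squares of $z_{pr},z_{rp}$ thus make a positive definite form whenever $\omega_{pr}^2<\frac89\chi_p\chi_r$. This inequality holds because $N\ge3$ implies

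$$h\le\frac{11}{18}<\frac89,\qquad\Big(\frac gh\Big)^2\le\Big(\frac{\pi^2}{11}\Big)^2<\frac89.$$

If $j\ne q$, the pair $\{j,q\}$ remains. Here we use the identity $z_{jq}z_{qj}=z_{jj}z_{qq}$. This cross term and the squares of $z_{jj},z_{qq}$ sum to

$$h\mu_{jjq}z_{jj}^2+2h\mu_{jqq}z_{jj}z_{qq}+\mu_{qqq}z_{qq}^2.$$

This form is positive definite, since $h<1$ and $\mu_{jqq}^2\le\mu_{jjq}\mu_{qqq}$ by Cauchy–Schwarz.

So (8) is nonnegative, and it vanishes only if $z_{pr}=0$ for all $(p,r)\ne(j,q)$. At a critical point, the sum of (8) over $j,q$ is zero. Hence $P_{jp}Q_{qr}=0$ unless $p=j$ and $r=q$. Since $P,Q\ne0$, both are diagonal. ∎

### A.5 Proof of Lemma 5.5

Put $u_j=a_jb_j$, $X_j=\sum_{r\ne j}K_{jr}a_r^2$ and $Y_j=\sum_{p\ne j}K_{pj}b_p^2$. Criticality means

$$X_jb_j=(m_j-M_{jj}u_j)a_j,\qquad Y_ja_j=(m_j-M_{jj}u_j)b_j.\tag{9}$$

Multiplying the first equation by $b_j$ shows that $0\le u_j\le m_j/M_{jj}$. Also, $u_j=0$ forces $a_j=b_j=0$.

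**Case (a).** Set $X=\sum_rc'_ra_r^2$, $Y=\sum_pc_pb_p^2$ and $\nu_j=M_{jj}-hw_j^2$. All are positive, and

$$f=\frac h2XY+\sum_j\Big(\frac12\nu_ju_j^2-m_ju_j\Big).$$

Criticality gives $hXc_jb_j^2=hYc_j'a_j^2=(m_j-\nu_ju_j)u_j$. It follows that

$$c_jb_j^2=\sqrt{Y/X}\,w_ju_j,\qquad c_j'a_j^2=\sqrt{X/Y}\,w_ju_j.\tag{10}$$

Summing over $j$ shows that $\zeta:=h\sqrt{XY}$ equals $h\sum_jw_ju_j$. If $u_j>0$, we get $m_j-\nu_ju_j=\zeta w_j$. If $u_j=0$, the Hessian in $(a_j,b_j)$ has determinant $\zeta^2w_j^2-m_j^2\ge0$. This proves (3).

After substituting for $u$, the right side of the equation for $\zeta$ is nonincreasing in $\zeta$. So (3) has only one solution. Finally, (10) determines $b_p^2a_r^2$ from $u$.

**Case (b).** Let $\rho_j=\sqrt{X_jY_j}$. If $u_j>0$, multiplying the two equations in (9) gives $M_{jj}u_j=m_j-\rho_j$. If $u_j=0$, the Hessian condition gives $\rho_j\ge m_j$. By (9) and Cauchy–Schwarz,

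$$h\sum_{p,r}M_{pr}b_p^2a_r^2\le\sum_{p,r}K_{pr}b_p^2a_r^2=\sum_pm_pu_p\le\sum_p\frac{m_p^2}{M_{pp}}\le\mathbb E\|\xi\|^2.$$

Consequently,

$$\rho_j^2=h^2\sum_{p,r\ne j}M_{pj}M_{jr}b_p^2a_r^2\le h\Gamma m_j^2<m_j^2/4.$$

Every candidate therefore lies in the region

$$u_j>m_j/(2M_{jj})\quad\text{for all }j.\tag{11}$$

Use the coordinates $\log|a_j|,\log|b_j|$, in which (11) is convex. In terms of the linear forms $v_{pr}=\log|b_p|+\log|a_r|$,

$$f=\sum_j\Big(\frac12M_{jj}e^{2v_{jj}}-m_je^{v_{jj}}\Big)+\frac h2\sum_{p\ne r}M_{pr}e^{2v_{pr}}.\tag{12}$$

On (11), each summand is strictly convex in its linear form. So all critical points in this region have the same values $v_{pr}$. ∎

### A.6 Proof of Proposition 4.1

By (2) and Corollary 4.1, $S$ is defined with probability tending to one.

**Step one: an invariant subspace.** Let $\mathcal U=\{\theta:V(\theta)=0,\ P=Q=\operatorname{diag}(v)\}$. Formula (7) has no term linear in the off-diagonal entries, and $K$ is symmetric. Hence $\mathcal U$ is invariant, and on it

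$$\dot v_j=Nv_j\Big(\kappa_1-\sum_rK_{jr}v_r^2\Big).$$

Signs are preserved. The off-diagonal entries of $K$ share a value $\kappa<\kappa_2$.

Suppose that a nonzero coordinate $v_j$ tends to zero. Then $\kappa_1\le\kappa\|v\|^2$ at the limit. Some limiting $v_r$ is therefore nonzero, and its equation gives $\kappa_1>\kappa\|v\|^2$, a contradiction. By Lemma 5.5, the open orthant of $\mathcal U$ with signs $S$ thus flows to the global minimizer $P=Q=\sqrt\eta S$. By (F3) and continuity of the flow, this orthant has an open neighborhood $\mathcal O_S\subset\mathbb R^{6d^2}$ from which the diagonal of $\tilde P$ has signs $S$.

**Step two: small initializations follow $\mathcal U$.** Put $\nu=N\kappa_1$. The vector field is $J\theta$ plus a homogeneous cubic. Here $J$ is symmetric, equals $\nu I$ on $\mathcal U$, and is negative semidefinite on $\mathcal U^\perp$. The quartic part of $L$ is nonnegative, so $-\langle\theta,\nabla L\rangle\le\nu\|\theta\|^2$. Thus $\|\theta(\tau)\|\le e^{\nu\tau}\|\theta_0\|$.

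Write $\theta_0=\sigma z$ and fix $z$. Its projection on $\mathcal U$ has coordinates $\bar v_j$, which are almost surely nonzero and have independent uniform signs. Let $\theta'$ be the trajectory from the projection of $\sigma z$, and let $\Delta=\theta-\theta'$. Variation of constants gives

$$\|\Delta(\tau)\|\le C\sigma+C\int_0^\tau e^{\nu(\tau-s)}\sigma^2e^{2\nu s}\|\Delta(s)\|\,ds,$$

with $C$ independent of $\sigma$. Set $\tau_\sigma=\nu^{-1}\log(\delta/\sigma)$ for a fixed $\delta>0$ with $C\delta^2/\nu\le1/2$. Then $\|\Delta\|\le2C\sigma$ on $[0,\tau_\sigma]$.

The equation for $v$ shows that the coordinates of $\theta'$ satisfy $v_j(\tau_\sigma)/(\delta\bar v_j)\in[e^{-C'\delta^2},1]$. So $\theta'(\tau_\sigma)$ stays in a compact subset of one orthant as $\sigma\to0$. For small $\sigma$, we conclude that $\theta(\tau_\sigma)\in\mathcal O_{\operatorname{sign}\bar v}$. Dominated convergence gives the uniform limiting law.

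**Step three: identify the vanilla step.** By (6),

$$(SC_tSx_t)_j=\sum_rS_{jj}S_{rr}\,\xi_j\xi_r^2\,\phi_{jrr}.$$

The summands are nonzero and orthogonal. So $SC_tSx_t$ is a multiple of $C_tx_t$ exactly when $S=\pm I$. ∎

### A.7 Proof of Proposition 4.2

Let $\theta_\rho$ have $B=(0\ \ \rho I)$ and $A=\operatorname{diag}(\rho I,-\rho I)$. By (4), its prediction is zero. For every $\theta$,

$$L(\theta)-L(0)\ge R_1-N\sum_jm_jP_{jj}Q_{jj}.\tag{13}$$

The right side is a quadratic form in $(P,Q)$ whose coefficients depend continuously on the other blocks. We show that it is positive definite when those blocks are as in $\theta_\rho$. Constants below depend only on the law of $\xi$.

For these blocks, $\hat y_t^{(1)}=\frac\rho n\big(P\xi\xi^\top x_t+\sum_{i=1}^nx_ix_i^*Qx_t\big)$. The coefficient of $\lambda_r^n$ in its $j$-th coordinate is $\rho(Z_{jr}+Y_{jr}/n)$, where

$$Z_{jr}=\xi_j^2\xi_rQ_{jr},\qquad Y_{jr}=(P\xi)_j\xi_r^2+\xi_j\xi_r(Q^\top\xi)_r-Z_{jr}.$$

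Assumptions 3.1 and 4.1 give $\|Q\|^2\le C\,\mathbb E\|Z\|^2$ and $\|P\|^2\le C(\mathbb E\|Y\|^2+\|Q\|^2)$. With $g$ as in A.4, expanding the square gives

$$\sum_{n=1}^N\|Z+Y/n\|^2\ge\Big(1-\frac h{\sqrt g}\Big)\big(N\|Z\|^2+Ng\|Y\|^2\big).$$

We have $Ng\ge1$. The ratio $h/\sqrt g$ is below one for every $N\ge3$ and tends to zero, so it is bounded away from one. Therefore

$$R_1\ge c\rho^2(\|P\|^2+N\|Q\|^2).$$

On the other hand, $N\sum_jm_jP_{jj}Q_{jj}\le C\sqrt N(\|P\|^2+N\|Q\|^2)$.

Take $\rho^2=C'\sqrt N$ with $C'$ large. The form in (13) is then positive definite, and it remains so for nearby values of the other blocks. Hence $\theta_\rho$ is a local minimizer. It is not global, since $\min L<L(0)$.

By (F3), trajectories starting close enough to $\theta_\rho$ have limits with $B^1\ne0$. By Lemma 5.2(2), these limits have $Q=0$ and predict zero. Finally, $V(\theta_\rho)\|\theta_\rho\|^2=9d^2\rho^4=O(N)$. ∎

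### A.8 Proof of Theorem 4.3

Constants depend only on $r_0$ and the law of $\xi$. We take $T$ large enough for the whole ball to be admissible, and use $h=O(\log T/T)$.

**Step one: the loss for long sequences.** If $p\ne q$, the $n$ monomials in $\phi_{pqr}$ are distinct. Its inner product with any $\phi_{p'q'r'}$, or with $\lambda_j^{n+1}$, then lies in $[0,1/n]$. The remaining functions $\phi_{ppr}=\lambda_p\lambda_r^n$ are orthonormal for $n\ge2$, and the position $n=1$ has weight $1/N\le h$. Hence $\ell=\ell_\infty+\Delta_1+\Delta_2$, where

$$\ell_\infty=\sum_p\Big(\frac12\|P_{:p}\|^2\sum_r\mu_{ppr}Q_{pr}^2-m_pP_{pp}Q_{pp}\Big).$$

The form $\Delta_1$ is bilinear, $\Delta_2$ is quadratic in each of $P$ and $Q$, and both have coefficients $O(h)$.

**Step two: critical points of $\ell$ satisfy $\|P\|\|Q\|\le C$.** Rescaling to $(sP,Q/s)$ preserves criticality, so we may assume $\|P\|=\|Q\|=\rho\ge1$. Put

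$$\delta=\max_p\min(\|P_{:p}\|,\|Q_{p:}\|)\le\rho.$$

Criticality under scaling of $P$ and Cauchy–Schwarz give $G\le\mathbb E\|\xi\|^2$. By step one, $\delta^4\le C(1+h\rho^4)$.

Let $U=\{p:\|P_{:p}\|\ge\|Q_{p:}\|\}$. Obtain $P'$ from $P$ by zeroing the columns outside $U$, and $Q'$ from $Q$ by zeroing the rows in $U$. Then $\|P-P'\|,\|Q-Q'\|\le\sqrt d\,\delta$.

Multiplying the columns of $P$ in $U$ by $e^s$ and the rows of $Q$ in $U$ by $e^{-s}$ preserves $\ell_\infty$. The direction of this rescaling is $(P',Q'-Q)$. The derivative of $\ell$ in this direction vanishes, so

$$0=2\Delta_2(P',Q')+O(h\rho^3\delta+h\rho^2).\tag{14}$$

The quartic part of $\ell_\infty$ vanishes at $(P',Q')$, so $2\Delta_2(P',Q')=G(P',Q')$.

In the expansion (6) for $(P',Q')$, only $p\in U$ and $q\notin U$ occur. Among these terms, a monomial with $2\le i\le n-1$ determines $(p,q,r,i)$. Indeed, it determines $\{p,r\}$. Exchanging distinct $p,r$ would change the exponent of $\lambda_p$ from $i$ to $n$. Given $(p,r)$, the exponent of $\lambda_p$ determines $i$, and then $q$ is determined because $i\ge2$. Keeping only these monomials gives

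$$G(P',Q')\ge\frac cN\sum_{n=3}^N\frac{n-2}{n^2}\|P'\|^2\|Q'\|^2\ge c'h(\rho^4-2d\rho^3\delta).$$

With (14), this yields $\rho^4\le C(\rho^3\delta+\rho^2)\le C'(\rho^3+h^{1/4}\rho^4)$. For large $T$, it follows that $\rho\le C$.

**Step three: locate the limit.** For almost every $\theta_0$ in the ball, the limit has $P,Q\ne0$ and a positive semidefinite Hessian. It has the form in Lemma 5.2(2), with $B^1=0$. Step two and Lemma 5.1 bound $P,Q,D$ uniformly in $T$.

With the other blocks frozen, (4) gives

$$\frac{L-L(0)}N=\ell(P,Q)+\frac1{2N}\sum_t\frac1{n^2}\mathbb E\|P\xi\xi^\top Dx_t\|^2.$$

The last term has coefficients $O(1/N)=O(h)$. Thus, at the limit,

$$\|\nabla\ell_\infty\|\le Ch,\qquad\nabla^2\ell_\infty\succeq-ChI.$$

Wherever $P_{:p}=0$ or $Q_{p:}=0$, the Hessian of $\ell_\infty$ in $(P_{pp},Q_{pp})$ has determinant $-m_p^2$. By compactness and continuity, the limit therefore satisfies $\|P_{:p}\|,\|Q_{p:}\|\ge c$ for large $T$. The off-diagonal derivatives of $\ell_\infty$ are

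$$P_{jp}\sum_r\mu_{ppr}Q_{pr}^2\quad(j\ne p),\qquad\|P_{:p}\|^2\mu_{ppr}Q_{pr}\quad(r\ne p).$$

So all off-diagonal entries are $O(h)$, and $|P_{pp}|,|Q_{pp}|\ge c/2$. The derivative in $P_{pp}$ then gives $P_{pp}Q_{pp}=m_p/M_{pp}+O(h)$.

In particular, $P$ is invertible. The identity $P\xi\xi^\top D=0$ forces $D=0$, and hence $V(\tilde\theta)=0$.

**Step four: compare losses.** Let $b,a$ be the diagonals of $P,Q$. Since $\nabla\ell(P,Q)=0$, deleting the off-diagonal entries changes $\ell$ by $O(h^2)$. Thus $\ell(P,Q)=f(a,b)+O(h^2)$.

The deletion also changes the diagonal derivatives of $\ell$ by only $O(h^2)$. This is because off-diagonal entries enter $\ell_\infty$ through their squares, while $\Delta_1,\Delta_2$ have coefficients $O(h)$. Hence $\nabla f(a,b)=O(h^2)$.

A global minimizer of $\ell$ with $\|P\|=\|Q\|$ exists by Lemma 5.2(1). The same arguments apply to it, with $D=0$. Call its diagonals $b^\circ,a^\circ$. For large $T$, both diagonal pairs lie in (11) and have bounded logarithmic coordinates. The convexity of (12) on (11), which holds for every law, gives $f(a,b)-f(a^\circ,b^\circ)\le Ch^2$. Therefore

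$$L(\tilde\theta)-\min L\le CNh^2=O(\log^2T/T).\qquad∎$$

### A.9 Details for Remark 4.1

**Third moments.** Take $V=0$, $P=bI$, $Q=aI$ and $j\ne l$. By (6), the only nonorthogonal pair contributing to $\partial L/\partial P_{jl}$ is $\phi_{jll}=\phi_{ljj}$, whose squared norm is $1/n$. Hence

$$\frac{\partial L}{\partial P_{jl}}=Nh\,a^2b\,\mathbb E[\xi_j^3\xi_l^3].$$

For i.i.d. coordinates with nonzero third moment, this is nonzero whenever $ab\ne0$.

**A strict saddle.** Let $d=2k$, and split the coordinates into two fixed halves. Choose one half uniformly at random and set $\xi_j^2=1$ there. In the other half, independently set $\xi_j^2=4$ with probability $1/8$, and $\xi_j=0$ otherwise. Give all coordinates independent uniform signs.

Assumptions 3.1 and 4.1 hold, as do the equal-moment conditions. We have $M_{jj}=9/2$. For $p\ne r$, $M_{pr}$ equals $1$ within a half and $5/4$ across halves. By (7), the point $V=0$, $P=Q=\sqrt\eta I$ is critical.

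Along $a_j=b_j=\sqrt{u_j}$, we have $f=\frac12u^\top Ku-\kappa_1\sum_ju_j$. The vector equal to $1$ on one half and $-1$ on the other is an eigenvector of $K$, with eigenvalue $9/2-h(1+k/4)$. This is negative when $hk\ge18$, so the critical point is a strict saddle. ∎
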